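\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\ox}{\overline x}
\newcommand{\ux}{\underline x}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof For Derivative-Free\\ Gradient Sliding In Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{bgg} on the Zeroth-Order Sliding Algorithm. The known analysis combines concentration of measure on the sphere, a convergence theorem for the inner loop, and an analysis of the outer loop with inexact subproblems. We replace the first by an integration along a random half-circle, and the other two by one inequality for a single inner step, which is then summed. The proof covers every norm and every parameter sequence allowed in the original theorem. Its constants are explicit, and one term of the original bound disappears.
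\end{abstract}

\section{Introduction}

This paper concerns the convex composite problem
\begin{equation}\label{eq:problem}
\min_{x\in X\subseteq\R^n}\ \Psi_0(x)=f(x)+g(x),
\end{equation}
in which $g$ is smooth and its gradient can be computed, while $f$ is Lipschitz and is seen only through noisy values. The two oracles may have very different costs. In decentralized optimization, for instance, a gradient of $g$ takes a round of communication and a value of $f$ is a local computation. Gradient Sliding \citep{lan16} saves gradients of $g$ by reusing each of them for many steps. \citet{bgg} combined it with the two-point estimator analyzed by \citet{shamir} and obtained the Zeroth-Order Sliding Algorithm ({\tt zoSA}).

Their convergence proof has three stages:
\begin{enumerate}
\item[1)] the estimator and the gradient of a smoothed version of $f$ are bounded using concentration of Lipschitz functions on the sphere;
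\item[2)] the inner loop is shown to solve an auxiliary strongly convex problem approximately;
\item[3)] this guarantee is inserted into the analysis of an accelerated proximal method.
\end{enumerate}
Stages 2 and 3 come from \citet{lan16}. Recent work on sliding keeps this division \citep{wxz,wozl}, and the one-point version of {\tt zoSA} relies on the same tools as the original \citep{svbg}. For estimates like those in stage 1, Poincar\'e inequalities have been used in place of concentration \citep{acpt22,acpt23}.

\subsection{Our contributions}

We prove Theorem~1 of \citet{bgg} from two observations.

First, the estimator compares values of $f$ at \emph{antipodal} points. These are joined by a half-circle, and a random half-circle is almost orthogonal to the gradient at each of its points. The fundamental theorem of calculus then gives the required moment bound. No concentration, isoperimetric or Poincar\'e inequality is needed.

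Second, each outer iterate is an average of \emph{trial points}, one for each inner step, and each trial point already satisfies the inequality of an ordinary accelerated step. Summing these inequalities proves the theorem. The auxiliary problem and its convergence analysis do not appear.

Both observations build on known ideas. The half-circle is a spherical form of the rotation argument of Maurey and Pisier \citep{pisier}; see \citet{bv} for extensions of that argument beyond Gaussian measures. The reduction to a fourth moment is due to \citet{shamir}, and the formula for the smoothed gradient is in \citet{fkm}. The estimates for one accelerated step are standard \citep{lan12}, the map defining the trial points is the contraction used by \citet{dn}, and the summation weights are those of \citet{lan16}. Our contribution is the shorter route through these ideas. The proof of the theorem invokes no result from these papers.

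\section{Notation and Definitions}

We keep the notation of \citet{bgg}. The space $\R^n$ carries the standard inner product $\la\cdot,\cdot\ra$, the Euclidean norm $\|\cdot\|_2$, and an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The constants $C_1,C_3$ satisfy $\|x\|_*\le C_1\|x\|_2$ and $\|x\|\le C_3\|x\|_2$. The set $X$ is convex and compact. Its diameter in $\|\cdot\|$ is $D_X$, and $X_s$ is its $s$-neighborhood in that norm. The random vectors $e$ and $w$ are uniform on the Euclidean unit sphere and unit ball, respectively, and $p_*$ is any number with $\EE\|e\|_*^4\le p_*^4$.

\begin{definition}[$L$-smoothness]
A differentiable function $g$ is $L$-smooth on $X$ if $\|\nabla g(x)-\nabla g(y)\|_*\le L\|x-y\|$ for $x,y\in X$.
\end{definition}
We use only the usual consequence $g(y)\le g(x)+\la\nabla g(x),y-x\ra+\frac L2\|y-x\|^2$.

\begin{definition}[Bregman divergence]
For a differentiable function $\nu$ that is $1$-strongly convex on $X$ with respect to $\|\cdot\|$, put $V(x,y)=\nu(y)-\nu(x)-\la\nabla\nu(x),y-x\ra$.
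\end{definition}
Thus $V(x,y)\ge\frac12\|x-y\|^2$.

\section{Main Result}

\subsection{Convex Case}\label{sec:cvx}

Let $g$ be convex and $L$-smooth on $X$, and let $f$ be convex and differentiable on $X_s$. At a point $x\in X_s$ the oracle returns $\tf(x)=f(x,\xi)+\Delta(x)$, where
\[
\EE f(x,\xi)=f(x),\qquad \|\nabla f(x,\xi)\|_2\le M(\xi),\qquad \EE M(\xi)^2=M^2>0,\qquad |\Delta(x)|\le\Delta .
\]
Fix $r>0$ with $rC_3<s$, so that all points used below lie in the interior of $X_s$. The estimator is
\[
\tf_r'(x)=\frac n{2r}\big(\tf(x+re)-\tf(x-re)\big)e .
\]
Its two values share one sample $\xi$, independent of $e$, and each call draws a fresh pair $(e,\xi)$. Define
\begin{equation}\label{eq:defs}
F(x)=\EE f(x+rw),\quad \Psi=F+g,\quad b=\frac{n\Delta p_*}{r},\quad
\sigma^2=4p_*^2\Big(5nM^2+\frac{n^2\Delta^2}{r^2}\Big).
\end{equation}
The function $F$ is convex, being an average of convex functions. The first lemma says that $\tf_r'$ is a slightly biased stochastic gradient of $F$. All proofs are in the Appendix.

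\begin{lemma}\label{lem:oracle}
The function $F$ is differentiable, and for every $x\in X$
\[
\|\EE\tf_r'(x)-\nabla F(x)\|_*\le b,\qquad
\|\nabla F(x)\|_*\le\frac\sigma2,\qquad
\EE\|\tf_r'(x)\|_*^2\le\frac{\sigma^2}2 .
\]
\end{lemma}

The method has parameters $\beta_k,p_t>0$, $\gamma_k,\theta_t\in[0,1]$ and integers $T_k\ge1$, with $\gamma_k<1$ for $k\ge2$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} {\tt zoSA} \citep{bgg}
\smallskip\hrule\smallskip
\noindent Start from $\ox_0=x_0\in X$. For $k=1,\dots,N$:
\begin{enumerate}
\item Put $\ux_k=(1-\gamma_k)\ox_{k-1}+\gamma_kx_{k-1}$ and $u_0=\tilde u_0=x_{k-1}$.
\item For $t=1,\dots,T_k$, draw $z_t=\tf_r'(u_{t-1})$ and compute
\begin{align}
u_t&=\argmin_{x\in X}\big\{\la\nabla g(\ux_k)+z_t,x\ra+\beta_kV(u_0,x)+\beta_kp_tV(u_{t-1},x)\big\},\label{eq:step}\\
\tilde u_t&=(1-\theta_t)\tilde u_{t-1}+\theta_tu_t.\notag
\end{align}
\item Put $x_k=u_{T_k}$ and $\ox_k=(1-\gamma_k)\ox_{k-1}+\gamma_k\tilde u_{T_k}$.
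\end{enumerate}
Return $\ox_N$.
\smallskip\hrule\medskip

Within outer iteration $k$, define the \emph{trial points}
\[
y_t=(1-\gamma_k)\ox_{k-1}+\gamma_ku_t,\qquad t=0,\dots,T_k .
\]
The gradient of $g$ is taken at $y_0=\ux_k$, and $\ox_k$ is a convex combination of $y_1,\dots,y_{T_k}$. It is therefore enough to bound $\Psi$ at one trial point.

\begin{lemma}\label{lem:step}
If $\beta_k\ge L\gamma_k$, then for every fixed $u\in X$ and $1\le t\le T_k$
\begin{equation}\label{eq:onestep}
\EE\Psi(y_t)\le(1-\gamma_k)\EE\Psi(\ox_{k-1})
+\gamma_k\Big[\Psi(u)+\beta_k\EE R_t+\frac{\sigma^2}{\beta_kp_t}+bD_X\Big],
\end{equation}
where $R_t=V(u_0,u)+p_tV(u_{t-1},u)-(1+p_t)V(u_t,u)$.
\end{lemma}

The conditions of the main theorem make the terms $R_t$ telescope. To state them, let
\[
P_0=1,\quad P_t=\frac{p_t}{1+p_t}P_{t-1},\qquad
\Gamma_1=1,\quad \Gamma_k=(1-\gamma_k)\Gamma_{k-1},\qquad
B_k=\frac{\gamma_k\beta_k}{\Gamma_k(1-P_{T_k})}.
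\]

\begin{theorem}\label{thm:main}
Suppose that $\gamma_1=1$ and that, for all $t$ and $k$,
\begin{equation}\label{eq:cond}
\theta_t=\frac{P_{t-1}-P_t}{(1-P_t)P_{t-1}},\qquad \beta_k\ge L\gamma_k,\qquad B_{k+1}\le B_k .
\end{equation}
Then for every $N\ge1$ and every $u\in X$, in particular for a minimizer of $\Psi$,
\begin{multline}\label{eq:main}
\EE\Psi(\ox_N)-\Psi(u)\le\frac{\Gamma_N\beta_1}{1-P_{T_1}}V(x_0,u)\\
+\Gamma_N\sum_{k=1}^N\sum_{t=1}^{T_k}\frac{\gamma_kP_{T_k}}{\Gamma_k(1-P_{T_k})p_tP_{t-1}}
\Big(\frac{\sigma^2}{\beta_kp_t}+\frac{n\Delta D_Xp_*}{r}\Big).
\end{multline}
\end{theorem}

Theorem~1 of \citet{bgg} is \eqref{eq:main} with an unspecified constant in place of the $5$ in \eqref{eq:defs}, and with $\tilde M^2+\sigma^2$ in place of $\sigma^2$. There $\tilde M=c\sqrt nC_1M$ for another constant $c$. So \eqref{eq:main} implies their bound.

One definition in that paper has to be corrected. Following \citet{shamir}, it writes $F$ as an average over the sphere, but it uses the gradient formula for the average over the ball. With the sphere average the theorem is false as printed (Appendix~\ref{app:ball}), so we use the ball. This changes neither the algorithm nor problem \eqref{eq:problem}. We also read the printed condition $r<sC_3$ as $rC_3<s$, which is what keeps the queries in $X_s$. Convexity of $f$ on $X_s$, the shared sample $\xi$ and the range of $\gamma_k$ are used there implicitly.

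The parameters of \citet{lan16} give the usual rates.

\begin{corollary}\label{cor:rate}
Fix $N\ge1$ and $\tilde D>0$, and take
\[
p_t=\frac t2,\quad\theta_t=\frac{2(t+1)}{t(t+3)},\quad\beta_k=\frac{2L}k,\quad\gamma_k=\frac2{k+1},\quad
T_k=\Big\lceil\frac{N\sigma^2k^2}{\tilde DL^2}\Big\rceil .
\]
Then for every $u\in X$
\begin{equation}\label{eq:rate}
\EE\Psi(\ox_N)-\Psi(u)\le\frac{2L\big(3V(x_0,u)+4\tilde D\big)}{N(N+1)}+bD_X .
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:calls}
Let $x^*$ solve \eqref{eq:problem}, let $\tilde D\ge V(x_0,x^*)$ and $0<\e\le L\tilde D$, and suppose that
\[
r\le\frac{\e}{3M},\qquad \Delta\le\min\Big\{\frac{\e r}{3nD_Xp_*},\frac{rM}{\sqrt n}\Big\}.
\]
With the parameters above and $N=\lceil(42L\tilde D/\e)^{1/2}\rceil$ we have $\EE\Psi_0(\ox_N)-\Psi_0(x^*)\le\e$. The numbers of calls to $\nabla g$ and to $\tf_r'$ are, respectively,
\begin{equation}\label{eq:calls}
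O\Bigg(\sqrt{\frac{L\tilde D}{\e}}\Bigg)\qquad\text{and}\qquad
O\Bigg(\sqrt{\frac{L\tilde D}{\e}}+\frac{np_*^2M^2\tilde D}{\e^2}\Bigg).
\end{equation}
\end{corollary}

In the Euclidean setup one can take $p_*=1$ and $\tilde D=D_X^2/2$, so the last term is $O(nM^2D_X^2/\e^2)$.

On the simplex with the $\ell_1$-norm, the entropy and uniform $x_0$, one can take $\tilde D=\ln n$. The proof uses $\nabla\nu$ only at the iterates, and these have positive coordinates. Since $(\EE\|e\|_\infty^4)^{1/2}=O(\ln n/n)$ for $n\ge2$ \citep{shamir}, the last term is $O(M^2\ln^2n/\e^2)$. \citet{bgg} announce this rate, although their general bound has $C_1^2+p_*^2$ in place of $p_*^2$, and $C_1=1$ here. A bound without $C_1$ appears in \citet{svbg} for a different noise model.

\subsection{Strongly Convex Case}\label{sec:sc}

Assume now, as \citet{bgg} do, that $g(x)\ge g(y)+\la\nabla g(y),x-y\ra+\mu V(x,y)$ on $X$ for some $\mu>0$. The restart argument of that paper and of \citet{lan16} applies unchanged.

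\begin{corollary}\label{cor:sc}
Let $x^{(0)}\in X$ and $\rho_0>0$ satisfy $\Psi(x^{(0)})-\min_X\Psi\le\rho_0$. Let $x^{(i)}$ be the output of {\tt zoSA} started at $x^{(i-1)}$ with the parameters of Corollary~\ref{cor:rate}, $N=2\lceil\sqrt{5L/\mu}\rceil$ and $\tilde D=\rho_0/(\mu2^i)$. Then
\[
\EE\Psi(x^{(i)})-\min_X\Psi\le2^{-i}\rho_0+2bD_X .
\]
\end{corollary}

\section{Discussion}

The original proof uses seven lemmas. Three of them are quoted from other works, and one of those rests on concentration of measure. The proof given here uses two lemmas, and its deepest input is the divergence theorem. Besides concentration and the auxiliary problem, it dispenses with the lemma on recursive sequences, the upper model for the non-smooth term, and the variance bound for $\tf_r'-\nabla F$. The bound on $\nabla F$, which previously took a separate computation, is one application of Jensen's inequality.

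The estimator enters the argument only through Lemma~\ref{lem:oracle}. Hence the proof applies to any other oracle that satisfies its three inequalities for a convex $F$, with $bD_X$ as the bias term in \eqref{eq:main}.

\begin{thebibliography}{99}

\bibitem[Akhavan et~al.(2022)]{acpt22}
A.~Akhavan, E.~Chzhen, M.~Pontil and A.~B.~Tsybakov.
A gradient estimator via L1-randomization for online zero-order optimization with two point feedback.
arXiv:2205.13910, 2022.

\bibitem[Akhavan et~al.(2023)]{acpt23}
A.~Akhavan, E.~Chzhen, M.~Pontil and A.~B.~Tsybakov.
Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm.
arXiv:2306.02159, 2023.

\bibitem[Beznosikov et~al.(2020)]{bgg}
A.~Beznosikov, E.~Gorbunov and A.~Gasnikov.
Derivative-free method for composite optimization with applications to decentralized distributed optimization.
\emph{IFAC-PapersOnLine}, 53:4038--4043, 2020. arXiv:1911.10645.

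\bibitem[Bobkov and Volzone(2023)]{bv}
S.~G.~Bobkov and B.~Volzone.
On Gilles Pisier's approach to Gaussian concentration, isoperimetry and Poincar\'e-type inequalities.
arXiv:2311.03506, 2023.

\bibitem[Doikov and Nesterov(2020)]{dn}
N.~Doikov and Yu.~Nesterov.
Contracting proximal methods for smooth convex optimization.
\emph{SIAM Journal on Optimization}, 30, 2020. arXiv:1912.07972.

\bibitem[Flaxman et~al.(2005)]{fkm}
A.~D.~Flaxman, A.~T.~Kalai and H.~B.~McMahan.
Online convex optimization in the bandit setting: gradient descent without a gradient.
In \emph{Proceedings of SODA}, 2005. arXiv:cs/0408007.

\bibitem[Lan(2012)]{lan12}
G.~Lan.
An optimal method for stochastic composite optimization.
\emph{Mathematical Programming}, 133:365--397, 2012.

\bibitem[Lan(2016)]{lan16}
G.~Lan.
Gradient sliding for composite optimization.
\emph{Mathematical Programming}, 159:201--235, 2016.

\bibitem[Pisier(1986)]{pisier}
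G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer, 1986.

\bibitem[Shamir(2017)]{shamir}
O.~Shamir.
An optimal algorithm for bandit and zero-order convex optimization with two-point feedback.
\emph{Journal of Machine Learning Research}, 18:1--11, 2017.

\bibitem[Stepanov et~al.(2021)]{svbg}
I.~Stepanov, A.~Voronov, A.~Beznosikov and A.~Gasnikov.
One-point feedback for composite optimization with applications to distributed and federated learning.
arXiv:2107.05951, 2021.

\bibitem[X.~Wu et~al.(2026)]{wxz}
X.~Wu, Z.~Xu and H.~Zhang.
Restart-free oracle-efficient methods for strongly convex composite optimization.
arXiv:2602.04161, 2026.

\bibitem[Y.~Wu et~al.(2026)]{wozl}
Y.~Wu, Y.~Ouyang, Z.~Zhang and Q.~Luo.
Universal and parameter-free gradient sliding for composite optimization.
arXiv:2603.23492, 2026.

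\end{thebibliography}

\appendix
\part*{Appendix}

\section{Basic Facts}

\textbf{Three-point identity.} Expanding the definition of $V$ gives
\begin{equation}\label{eq:three}
\la\nabla\nu(y)-\nabla\nu(x),u-y\ra=V(x,u)-V(x,y)-V(y,u).
\end{equation}

\noindent\textbf{Fourth moment of a linear function.} If $v$ is uniform on the unit sphere of a $d$-dimensional subspace of $\R^n$ and $h\in\R^n$, then
\begin{equation}\label{eq:fourth}
\EE\la h,v\ra^4\le\frac{3\|h\|_2^4}{d(d+2)} .
\end{equation}
Indeed, a standard Gaussian vector in the subspace can be written $\zeta=\|\zeta\|_2\,v$ with independent factors, and it satisfies $\EE\la h,\zeta\ra^4\le3\|h\|_2^4$ and $\EE\|\zeta\|_2^4=d(d+2)$.

\section{Missing Proofs from Section~\ref{sec:cvx}}

\subsection{Proof of Lemma~\ref{lem:oracle}}

Write $\tf_r'(x)=G+H$, where
\[
G=\frac n{2r}Ze,\qquad Z=f(x+re,\xi)-f(x-re,\xi),\qquad \|H\|_*\le\frac{n\Delta}r\|e\|_* .
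\]
Then $\EE\|H\|_*^2\le b^2$. We claim that
\begin{equation}\label{eq:Z}
\EE[Z^4\mid\xi]\le\frac{4\big(\pi rM(\xi)\big)^4}{n^2}.
\end{equation}
For $n=1$ this follows from $|Z|\le2rM(\xi)$. For $n\ge2$, fix $\xi$ and realize $e$ as the first column of a uniformly random orthogonal matrix, with second column $v$. The half-circle $e_\varphi=e\cos\varphi+v\sin\varphi$, $0\le\varphi\le\pi$, runs from $e$ to $-e$ with velocity $e_\varphi'=-e\sin\varphi+v\cos\varphi$. Hence
\[
Z=-r\int_0^\pi\la\nabla f(x+re_\varphi,\xi),e_\varphi'\ra\,d\varphi .
\]
Rotating the first two columns preserves the law of the matrix, so each pair $(e_\varphi,e_\varphi')$ has the law of $(e,v)$. Given $e$, the vector $v$ is uniform on the unit sphere of $e^\perp$. Jensen's inequality in $\varphi$ and \eqref{eq:fourth} with $d=n-1$ give
\[
\EE[Z^4\mid\xi]\le(\pi r)^4\,\EE\big[\la\nabla f(x+re,\xi),v\ra^4\mid\xi\big]\le\frac{3\big(\pi rM(\xi)\big)^4}{n^2-1}.
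\]
This proves \eqref{eq:Z}, since $3/(n^2-1)\le4/n^2$.

By the Cauchy--Schwarz inequality for fixed $\xi$,
\[
\EE\|G\|_*^2\le\frac{n^2p_*^2}{4r^2}\,\EE\sqrt{\EE[Z^4\mid\xi]}\le\frac{\pi^2}2np_*^2M^2\le5np_*^2M^2=\frac{\sigma^2}4-b^2 .
\]
Thus $\EE\|G+H\|_*^2\le2\EE\|G\|_*^2+2b^2\le\sigma^2/2$.

Finally, $f$ is $C^1$ in the interior of $X_s$, being convex and differentiable. The area of the unit sphere is $n$ times the volume of the unit ball, so the divergence theorem and the symmetry $e\mapsto-e$ give
\[
\nabla F(x)=\EE\nabla f(x+rw)=\frac nr\EE[f(x+re)e]=\EE G .
\]
By Jensen's inequality, $\|\nabla F(x)\|_*\le\sigma/2$ and $\|\EE\tf_r'(x)-\nabla F(x)\|_*=\|\EE H\|_*\le b$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\gamma,\beta,\ox$ for $\gamma_k,\beta_k,\ox_{k-1}$, and put $y=(1-\gamma)\ox+\gamma u$ and $d_t=\|u_t-u_{t-1}\|$. Then $y_t-y=\gamma(u_t-u)$ and $y_t-y_0=\gamma(u_t-u_0)$. Since $g$ is smooth and convex and $L\gamma\le\beta$,
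\begin{align}
g(y_t)&\le g(y)+\la\nabla g(y_0),y_t-y\ra+\tfrac L2\|y_t-y_0\|^2\notag\\
&\le(1-\gamma)g(\ox)+\gamma\big[g(u)+\la\nabla g(y_0),u_t-u\ra+\beta V(u_0,u_t)\big].\label{eq:a}
\end{align}
By Lemma~\ref{lem:oracle}, $F(u_t)\le F(u_{t-1})+\frac\sigma2d_t$. So convexity of $F$ gives
\begin{equation}\label{eq:b}
F(y_t)\le(1-\gamma)F(\ox)+\gamma\big[F(u)+\la\nabla F(u_{t-1}),u_{t-1}-u\ra+\tfrac\sigma2d_t\big].
\end{equation}
The first-order optimality condition for \eqref{eq:step}, rewritten by \eqref{eq:three}, is
\begin{equation}\label{eq:c}
\la\nabla g(y_0)+z_t,u_t-u\ra+\beta V(u_0,u_t)+\beta p_tV(u_{t-1},u_t)\le\beta R_t .
\end{equation}
Add \eqref{eq:a}, \eqref{eq:b} and $\gamma$ times \eqref{eq:c}. Using $\la z_t,u_{t-1}-u_t\ra\le\|z_t\|_*d_t$ and $V(u_{t-1},u_t)\ge d_t^2/2$, we get
\begin{multline*}
\Psi(y_t)\le(1-\gamma)\Psi(\ox)+\gamma\Big[\Psi(u)+\beta R_t+\la\nabla F(u_{t-1})-z_t,u_{t-1}-u\ra\\
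+\big(\tfrac\sigma2+\|z_t\|_*\big)d_t-\tfrac12\beta p_td_t^2\Big].
\end{multline*}
Now take expectations. They are finite, because \eqref{eq:c} shows by induction over the steps that every $V(u_t,u)$ is integrable. Conditionally on the samples drawn before $z_t$, the inner product has mean at most $bD_X$ by Lemma~\ref{lem:oracle}. Maximizing over $d_t$ bounds the sum of the last two terms by
\[
\frac{(\sigma/2+\|z_t\|_*)^2}{2\beta p_t}\le\frac{\sigma^2/4+\|z_t\|_*^2}{\beta p_t},
\]
whose mean is at most $\sigma^2/(\beta p_t)$ by the same lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $q_t=1/(p_tP_{t-1})$. By the definition of $P_t$,
\begin{equation}\label{eq:q}
q_tp_t=\frac1{P_{t-1}},\qquad q_t(1+p_t)=\frac1{P_t},\qquad\text{and so}\qquad Q_t:=\sum_{i=1}^tq_i=\frac1{P_t}-1 .
\end{equation}
The first condition in \eqref{eq:cond} says that $\theta_t=q_t/Q_t$, that is, $Q_t\tilde u_t=Q_{t-1}\tilde u_{t-1}+q_tu_t$. Hence the weights $\lambda_{k,t}=q_t/Q_{T_k}$, $1\le t\le T_k$, sum to one and satisfy
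\[
\sum_t\lambda_{k,t}\,y_t=\ox_k,\qquad
\sum_t\lambda_{k,t}R_t=\frac{V(x_{k-1},u)-V(x_k,u)}{1-P_{T_k}},
\]
where the second sum telescopes by \eqref{eq:q}.

Let $E_k=\EE\Psi(\ox_k)-\Psi(u)$ and $V_k=\EE V(x_k,u)$. Average \eqref{eq:onestep} with these weights, use convexity of $\Psi$, and divide by $\Gamma_k$:
\[
\frac{E_k}{\Gamma_k}\le\frac{1-\gamma_k}{\Gamma_k}E_{k-1}+B_k(V_{k-1}-V_k)
+\frac{\gamma_k}{\Gamma_k}\sum_t\lambda_{k,t}\Big(\frac{\sigma^2}{\beta_kp_t}+bD_X\Big).
\]
The coefficient of $E_{k-1}$ is $0$ for $k=1$ and $1/\Gamma_{k-1}$ for $k\ge2$. Also $\sum_{k=1}^NB_k(V_{k-1}-V_k)\le B_1V_0$, since $B_k\ge0$ is nonincreasing and $V_k\ge0$. Summing over $k$ and multiplying by $\Gamma_N$ gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

For these parameters
\[
P_t=\frac2{(t+1)(t+2)},\quad q_t=t+1,\quad Q_t=\frac{t(t+3)}2,\quad\Gamma_k=\frac2{k(k+1)},\quad B_k=\frac{2L}{1-P_{T_k}}\le3L .
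\]
As $T_k$ is nondecreasing, \eqref{eq:cond} holds. We have $\gamma_k/\Gamma_k=k$, and $q_t/p_t\le4$ gives $\sum_t\lambda_{k,t}/p_t\le8/T_k$. So the right-hand side of \eqref{eq:main} is at most
\[
\Gamma_N\Big[3LV(x_0,u)+\sum_{k=1}^N\Big(\frac{4\sigma^2k^2}{LT_k}+k\,bD_X\Big)\Big]
\le\Gamma_NL\big(3V(x_0,u)+4\tilde D\big)+bD_X ,
\]
which is \eqref{eq:rate}. \qed

\subsection{Proof of Corollary~\ref{cor:calls}}

Since $f$ is convex and $M$-Lipschitz in $\|\cdot\|_2$, we have $f\le F\le f+rM$ on $X$. Then \eqref{eq:rate} with $u=x^*$ gives
\[
\EE\Psi_0(\ox_N)-\Psi_0(x^*)\le rM+\frac{14L\tilde D}{N^2}+bD_X\le\e .
\]
The method calls $\nabla g$ exactly $N$ times, and it calls $\tf_r'$ exactly $\sum_kT_k\le N+N^4\sigma^2/(\tilde DL^2)$ times. The hypotheses give $N^2=O(L\tilde D/\e)$ and $\sigma^2\le24np_*^2M^2$, and \eqref{eq:calls} follows. \qed

\subsection{Why the Average Must Be Taken over the Ball}\label{app:ball}

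In the Euclidean setup take $n=1$, $X=[-1,1]$, $s=2$, $r=L=1$, $\Delta=0$, $f(x,\xi)=\exp(x)$ and $g(x)=-x$. The estimator is the same for $e=1$ and $e=-1$, so the method is deterministic. The ball average of $f$ is $\sinh(1)\exp(x)$. By Corollary~\ref{cor:rate}, $\ox_N$ tends to the minimizer $-\ln\sinh1$ of $\Psi$ as $N\to\infty$. The sphere average is $\cosh(1)\exp(x)$, and its sum with $g$ has the different minimizer $-\ln\cosh1$. With that definition of $F$ the optimality gap has a positive limit, while the claimed bound is $O(N^{-2})$ for any values of its constants.

\section{Missing Proofs from Section~\ref{sec:sc}}

\subsection{Proof of Corollary~\ref{cor:sc}}

Let $u$ minimize $\Psi$ on $X$ and put $\delta_i=\EE\Psi(x^{(i)})-\Psi(u)$. The assumption on $g$, convexity of $F$ and optimality of $u$ give $\mu V(x,u)\le\Psi(x)-\Psi(u)$ on $X$. Apply \eqref{eq:rate} conditionally on $x^{(i-1)}$. Since $2L/N^2\le\mu/10$, we obtain
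\[
\delta_i\le\tfrac3{10}\delta_{i-1}+\tfrac4{10}2^{-i}\rho_0+bD_X .
\]
The bound $\delta_i\le2^{-i}\rho_0+2bD_X$ follows by induction from $\delta_0\le\rho_0$. \qed

\end{document}
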